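\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\id}{\mathrm{id}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}

\title{The least action principle with all cellular modes:\\ reachable maps, a sharp square-root law, and perfect mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what becomes of the point-to-point Least Action Principle on the unit square when the velocity must be a superposition of the cellular flows with stream functions $\sin(k\pi x_1)\sin(k\pi x_2)$, with no limit on the number of modes. All these flows commute with the half-turn of the square. We prove that this is the only obstruction. Every area-preserving map $h$ that commutes with the half-turn is reached, as an $L^2$ limit at the final time, along a path of kinetic length at most $C\|h-\id\|_{L^2}^{1/2}$. The exponent $1/2$ is optimal. As a consequence, any positive mixing tolerance can be met with finitely many modes at an action bounded independently of the tolerance. If the number of modes may grow without bound as the final time approaches, then any given square-integrable scalar is mixed perfectly in finite time at constant kinetic energy. The proof combines Lie brackets, a hierarchy of frequencies that lets one shear pass through another, and a routing argument based on a discrete stream function.
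\end{abstract}

\section{Introduction}

This paper studies how much kinetic energy is needed to rearrange a fluid by cellular flows. On $\Omega=(0,1)^2$, consider velocity fields of the form
\begin{equation}\label{v}
v(x,t)=\sum_{k=1}^Nu_k(t)b_k(x),\qquad
b_k=\begin{bmatrix}-\sin(k\pi x_1)\cos(k\pi x_2)\\ \cos(k\pi x_1)\sin(k\pi x_2)\end{bmatrix},
\end{equation}
and a passive scalar satisfying $\partial_t\theta+v\cdot\nabla\theta=0$, $\theta(0)=\theta_0$. Hu, Lai, and Wu \cite{HLW} proposed to choose the inputs $u_k$ by solving
\begin{equation}\label{HLWproblem}
\min_u\ \frac12\int_0^{t_f}\!\!\int_\Omega\theta|v|^2\,dx\,dt
\quad\text{subject to}\quad
\|\theta(t_f)-\bar\theta_0\|_{(H^1)'}\le r\|\theta_0-\bar\theta_0\|_{(H^1)'},
\end{equation}
where $\theta_0\ge0$, $\bar\theta_0$ is its mean, and $0<r<1$. Using the estimates of \cite{BCM} for a steady cellular flow, they showed that switching between $b_1$ and $b_2$ makes this problem feasible. Hu \cite{Hu} extended the switching argument to compact families of data and, with other pairs of fields, to general domains. Neither result bounds the control cost. Optimized cellular protocols are studied numerically in \cite{HLW,HLZZ,LZ}.

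More is known for unrestricted velocities. A bounded kinetic energy then permits perfect mixing in finite time (e.g., \cite{Depauw,LLNMD}), and general bounded data can be treated \cite{YZ}. These constructions use flows designed tile by tile. Such flows are not available in \eqref{v}, where each input acts on the whole square.

\subsection{Motivation from the point-to-point problem}

The Least Action Principle (LAP) of Arnold \cite{Arnold} and Brenier \cite{Brenier} prescribes the final position $h(x)$ of every particle $x$. Problem \eqref{HLWproblem} was given a target set in part to avoid the controllability that this would require. We return to the prescribed endpoint and ask:
\begin{quote}
\emph{Which maps $h$ can the cellular flows produce when $N$ is not limited, and how much does the restriction \eqref{v} raise their cost?}
\end{quote}

Without the restriction, the benchmark is Shnirelman's inequality \cite{Sh85,Sh94}. On cubes of dimension at least three, it bounds the kinetic length $\int\|v\|_{L^2}\,dt$ needed to reach $h$ by a power of $\|h-\id\|_{L^2}$. Schiffer and Zizza \cite{SZ24} obtained the optimal power $1$. In two dimensions the inequality fails for smooth isotopies. However, it holds with power $1$ for rough flows that attain $h$ as an $L^2$ limit at the final time \cite{SZ26}. We attain endpoints in the same limiting sense.

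Constraints on the velocity lead to sub-Riemannian geometry on diffeomorphism groups (e.g., \cite{AK25,AT}). Lie algebraic methods give approximate controllability in several such settings (e.g., \cite{AK26,BP}). Density of a Lie algebra does not by itself prevent the cost from diverging as the error tends to zero. We are not aware of an earlier bound for \eqref{v} that is uniform in the error.

Let $Rx=(1,1)-x$ be the half-turn of the square. Since $b_k(Rx)=-b_k(x)$, every flow of \eqref{v} commutes with $R$. We show that all area-preserving maps with this symmetry can be reached, and that the infimum $\ell(h)$ of the lengths satisfies
\begin{equation}\label{intro_main}
\|h-\id\|_{L^2}\le\ell(h)\le C\|h-\id\|_{L^2}^{1/2}.
\end{equation}
Neither exponent can be improved. The restriction to cellular flows thus costs one symmetry and a square root. It follows that, for bounded $\theta_0$, the limit as $N\to\infty$ of the optimal value of \eqref{HLWproblem} is bounded uniformly in $r$.

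\subsection{Length and action}

A \emph{control} is a function $u\in L^2(0,t_f;\R^N)$, for some finite $N$. We write $\Phi_t$ for its flow and $\Phi^u=\Phi_{t_f}$. With $\|\cdot\|$ denoting the $L^2(\Omega)$-norm, its length and action are
\[
L(u)=\int_0^{t_f}\|v(t)\|\,dt,\qquad
\mathcal E(u)=\frac12\int_0^{t_f}\|v(t)\|^2\,dt .
\]
Incompressibility gives
\begin{equation}\label{speed}
\|\Phi_t-\Phi_s\|\le\int_s^t\|v(\tau)\|\,d\tau .
\end{equation}
Approximating $u$ by a step function changes $\Phi^u$ and $L(u)$ arbitrarily little. A step control can be reparametrized so that $\|v(t)\|$ is constant, and then $\mathcal E(u)=L(u)^2/(2t_f)$. It therefore suffices to estimate lengths, for which the value of $t_f$ is irrelevant.

An \emph{open-ended control} is an input on $[0,t_f)$ whose restriction to each $[0,t]$, $t<t_f$, is a control. Its velocity is a trigonometric polynomial at each time, but the degree may diverge as $t\uparrow t_f$. Its length and action are defined by the same integrals.

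\subsection{Cellular flows as crossed shears}\label{sec:shears}

In the coordinates $p=x_1+x_2$ and $q=x_1-x_2$, the particle paths of \eqref{v} solve
\begin{equation}\label{pq}
\dot p=G(q),\qquad \dot q=G(p),\qquad\text{where}\quad G(s)=-\sum_ku_k\sin(k\pi s),
\end{equation}
and $\|v\|^2=\frac12\sum_ku_k^2=\int_0^1G^2\,ds$. The velocity is thus the sum of two perpendicular shears with the same odd, $2$-periodic \emph{profile} $G$. Set
\begin{equation}\label{alphabeta}
\alpha=|q|,\qquad\beta=\min(p,2-p),\qquad\text{so that}\qquad \beta-\alpha=2\operatorname{dist}(x,\partial\Omega).
\end{equation}
For $0<a<1$, the single number $G(a)$ drives the fluid along the entire inscribed rectangle
\[
\Gamma_a=\{x\in\overline\Omega:\ \alpha(x)=a\text{ or }\beta(x)=a\}.
\]

The main difficulty is that any two of these loops cross. Running them one after another is too expensive, and running them together makes them interfere. We let the frequency of $G$ vary steeply and monotonically with $a$. At almost every crossing, the coarser shear then passes through the finer one, and the square is filled with thin straight lanes. Particles are moved from one lane to another by Lie brackets, at a cost that vanishes with the width of the lanes.

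\subsection{Organization}

Section~\ref{sec:feasibility} states the square-root law, identifies the reachable maps, and shows that the exponent is optimal. Section~\ref{sec:mixing} derives the consequences for mixing, and Section~\ref{sec:conclusion} lists what remains open. The square-root law is proved in the Appendix. Throughout, $C$ denotes an absolute constant that may change from line to line, and null sets are ignored.

\section{Feasibility of the point-to-point problem}\label{sec:feasibility}

Let $\mathcal S$ be the set of area-preserving Borel maps $h:\Omega\to\Omega$ with $h\circ R=R\circ h$. They need not be invertible. Following Brenier \cite{Brenier}, we also admit endpoints in which particles split. Let $\mathcal P$ be the set of probability measures on $\overline\Omega\times\overline\Omega$ that have Lebesgue marginals and are invariant under $(x,y)\mapsto(Rx,Ry)$. It is compact and metrizable in the weak topology. Each $h\in\mathcal S$ defines $\nu_h=(\id,h)_\#dx\in\mathcal P$, and $\nu_{h_n}\to\nu_h$ if and only if $h_n\to h$ in $L^2$.

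\begin{definition}
The \emph{cellular length} of $\nu\in\mathcal P$ is
\[
\ell(\nu)=\inf\Big\{\liminf_{n\to\infty}L(u^n):\ u^n\text{ are controls and }\nu_{\Phi^{u^n}}\to\nu\Big\},
\]
with $\inf\emptyset=\infty$. For $h\in\mathcal S$ we write $\ell(h)=\ell(\nu_h)$.
\end{definition}

By construction, $\ell$ is lower semicontinuous. We begin with two lower bounds. The second one says that a displacement orthogonal to the cellular fields is of second order in the length.

\begin{proposition}[Lower bounds]\label{prop:lower}
For $\nu\in\mathcal P$, we have $\int|y-x|^2\,d\nu\le\ell(\nu)^2$. Moreover, if $\varphi\ne0$ is a Lipschitz vector field orthogonal in $L^2(\Omega)$ to every $b_k$, then
\begin{equation}\label{drift}
\Big|\int\varphi(x)\cdot(y-x)\,d\nu\Big|\le\tfrac12\Lip(\varphi)\,\ell(\nu)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Both left-hand sides are continuous in $\nu$, so it suffices to prove the bounds for $\nu_{\Phi^u}$ with $L(u)$ in place of $\ell(\nu)$. The first is \eqref{speed}. For the second, note that $\int_\Omega\varphi(\Phi_t)\cdot v(\Phi_t,t)\,dx=0$. Hence
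\[
\int_\Omega\varphi\cdot(\Phi^u-\id)\,dx
=\int_0^{t_f}\!\!\int_\Omega\big(\varphi-\varphi(\Phi_t)\big)\cdot v(\Phi_t,t)\,dx\,dt .
\]
The right-hand side is bounded in absolute value by $\Lip(\varphi)\int\|\Phi_t-\id\|\,\|v(t)\|\,dt$. By \eqref{speed}, this is at most $\frac12\Lip(\varphi)L(u)^2$.
\end{proof}

Our main result shows that nothing worse than this second-order loss occurs.

\begin{theorem}[Square-root law]\label{thm:main}
There is an absolute constant $C$ such that, for every $\nu\in\mathcal P$,
\begin{equation}\label{main}
\ell(\nu)\le C\Big(\int|y-x|^2\,d\nu\Big)^{1/4}.
\end{equation}
In particular, $\ell$ is bounded on $\mathcal P$, and \eqref{intro_main} holds for every $h\in\mathcal S$.
\end{theorem}

The proof is completed in Appendix~\ref{app:routing}. Since small errors can be corrected at small cost, approximate controllability improves to exact controllability.

\begin{theorem}[Reachable maps]\label{thm:exact}
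Let $t_f>0$.
\begin{enumerate}
\item[\rm(a)] For every open-ended control $u$ of finite length, $\Phi_t$ converges in $L^2$ as $t\uparrow t_f$ to some $h\in\mathcal S$, and $\ell(h)\le L(u)$.
\item[\rm(b)] For every $h\in\mathcal S$ and $\varepsilon>0$, there is an open-ended control with $\|v(t)\|$ constant, $L(u)\le\ell(h)+\varepsilon$, and $\Phi_t\to h$ in $L^2$ as $t\uparrow t_f$.
\end{enumerate}
Consequently, the infimum of the action over the open-ended controls that reach $h\in\mathcal S$ is
\[
\frac{\ell(h)^2}{2t_f}\le\frac{C}{t_f}\,\|h-\id\| .
\]
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{speed}, since $\mathcal S$ is closed in $L^2$.

For (b), fix $\varepsilon_k>0$ with small sum and put $h_0=h$. Given $h_{k-1}\in\mathcal S$, choose a step control $u^k$ such that
\[
L(u^k)\le\ell(h_{k-1})+\varepsilon_k,\qquad\|\Phi^{u^k}-h_{k-1}\|\le\varepsilon_k^2,
\]
and set $h_k=h_{k-1}\circ(\Phi^{u^k})^{-1}\in\mathcal S$. Then
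\[
\|h-\Phi^{u^k}\circ\dots\circ\Phi^{u^1}\|=\|h_k-\id\|\le\varepsilon_k^2 .
\]
Theorem~\ref{thm:main} gives $\ell(h_k)\le C\varepsilon_k$, so $\sum_kL(u^k)\le\ell(h)+C\sum_k\varepsilon_k$. Run the controls $u^k$ in succession, at the constant speed for which the total duration is $t_f$. By (a) the flow converges, and its limit is $h$. The last assertion follows because $\mathcal E(u)\ge L(u)^2/(2t_f)$, with equality at constant speed.
\end{proof}

Both sides of \eqref{intro_main} are attained in order of magnitude. In fact, every smooth symmetric direction realizes one of them.

\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
Let $w$ be a smooth divergence-free field on $\overline\Omega$, tangent to the boundary, with $w\circ R=-w$. Let $h_s$ be its flow.
\begin{enumerate}
\item[\rm(a)] If $w$ lies in the $L^2$-closed span of the $b_k$, then $\ell(h_s)=s\|w\|+O(s^2)$ as $s\downarrow0$.
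\item[\rm(b)] Otherwise, there are $c_w,C_w>0$ such that $c_w\sqrt s\le\ell(h_s)\le C_w\sqrt s$ for all small $s>0$.
\end{enumerate}
Case {\rm(b)} occurs, for example, for $w=\nabla^\perp(\sin(\pi x_1)\sin(3\pi x_2))$.
\end{theorem}

\begin{proof}
We have $h_s=\id+sw+O(s^2)$ uniformly. In case (a), let $w_n\to w$ in $L^2$ be finite combinations of the $b_k$, with flows $\Phi^n_t$. These flows preserve area, so
\[
\|\Phi^n_s-h_s\|\le s\|w_n-w\|+\Lip(w)\int_0^s\|\Phi^n_t-h_t\|\,dt .
\]
By Gr\"onwall's inequality, $\Phi^n_s\to h_s$, and thus $\ell(h_s)\le s\|w\|$. Proposition~\ref{prop:lower} gives the lower bound.

The fields $e_{jk}=\nabla^\perp(\sin(j\pi x_1)\sin(k\pi x_2))$ form an orthogonal basis of the divergence-free fields tangent to the boundary. In case (b), we therefore have $(w,e_{jk})\ne0$ for some $j\ne k$. The lower bound is \eqref{drift} with $\varphi=e_{jk}$, and the upper bound is Theorem~\ref{thm:main}.
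\end{proof}

\section{Bounded action and perfect mixing}\label{sec:mixing}

We now return to the scalar $\theta(t)=\theta_0\circ\Phi_t^{-1}$. The embedding $L^2(\Omega)\subset(H^1(\Omega))'$ is compact, so weak convergence in $L^2$ implies convergence in the mix-norm.

\begin{theorem}\label{thm:mix}
There is an absolute constant $C$ such that the following hold for every $t_f>0$.
\begin{enumerate}
\item[\rm(a)] For every compact $\mathcal K\subset L^2(\Omega)$ and $\varepsilon>0$, there is a control with finitely many modes and $\mathcal E(u)\le C/t_f$ such that $\|\theta(t_f)-\bar\theta_0\|_{(H^1)'}\le\varepsilon$ for all $\theta_0\in\mathcal K$.
\item[\rm(b)] For every finite $\mathcal K\subset L^2(\Omega)$, there is an open-ended control with $\|v(t)\|$ constant and $\mathcal E(u)\le C/t_f$ such that, for all $\theta_0\in\mathcal K$,
\begin{equation}\label{perfect}
\lim_{t\uparrow t_f}\|\theta(t)-\bar\theta_0\|_{(H^1)'}=0 .
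\end{equation}
\item[\rm(c)] No open-ended control of finite action satisfies \eqref{perfect} for all smooth $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:main} to the product measure $\nu=dx\,dy$. We obtain step controls $u^n$ with $L(u^n)\le C$ such that
\[
\int_\Omega\theta_0\,\varphi(\Phi^{u^n})\,dx\longrightarrow\bar\theta_0\int_\Omega\varphi\,dx
\]
for continuous $\theta_0$ and $\varphi$. By density, the same holds for $\theta_0,\varphi\in L^2$. Hence the final states converge to $\bar\theta_0$ in the mix-norm. The convergence is uniform on $\mathcal K$, because the solution operators are isometries of $L^2$. It remains to run $u^n$ at constant speed, with $n$ large.

(b) We construct $h\in\mathcal S$ such that
\begin{equation}\label{condmean}
\int_{h^{-1}(D)}\theta_0\,dx=|D|\,\bar\theta_0\qquad\text{for all Borel }D\subset\Omega\text{ and }\theta_0\in\mathcal K .
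\end{equation}
Let $f$ be the vector with components $1$, $\theta_0$, and $\theta_0\circ R$, for $\theta_0\in\mathcal K$. By Lyapunov's convexity theorem \cite[Theorem~5.5]{Rudin}, every Borel set splits into two parts over which $f$ has equal integrals. Split $\Omega^-=\Omega\cap\{p<1\}$ in this way into $A_1$ and $A_2$, and put $B=A_1\cup RA_2$. Then $\Omega$ is the disjoint union of $B$ and $RB$, and $\int_Bf=\frac12\int_\Omega f$.

Next, halve $B$ repeatedly in the same way; compare the dyadic equalization in \cite{YZ}. Reading the successive choices as binary digits defines $\tau:B\to[0,1]$ with $\int_{\tau^{-1}(I)}f=\frac12|I|\int_\Omega f$ for all Borel $I\subset[0,1]$. Compose $\tau$ with a map $[0,1]\to\Omega^-$ that carries Lebesgue measure to normalized area. This defines $h$ on $B$, and we set $h(Rx)=Rh(x)$ for $x\in B$. Then $h\in\mathcal S$ and \eqref{condmean} holds.

By Theorem~\ref{thm:exact}, we can reach $h$ at constant speed with action at most $C/t_f$. For $\varphi\in L^2$,
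\[
\int_\Omega\theta(t)\varphi\,dx=\int_\Omega\theta_0\,\varphi(\Phi_t)\,dx\longrightarrow\int_\Omega\theta_0\,\varphi(h)\,dx=\bar\theta_0\int_\Omega\varphi\,dx,
\]
which proves \eqref{perfect}.

(c) By density, \eqref{perfect} would hold for all $\theta_0\in L^2$. Let $h$ be the limit of the flow, and take for $\theta_0$ the first component of $h$. Then $\|\theta(t)-x_1\|\le\|h-\Phi_t\|\to0$, which contradicts \eqref{perfect}.
\end{proof}

Since $\|\theta(t)\|_{L^\infty}$ is conserved, part (a) applies directly to the weighted cost in \eqref{HLWproblem}.

\begin{corollary}\label{cor}
Let $0\le\theta_0\in L^\infty(\Omega)$, and let $J_N(r)$ be the infimum in \eqref{HLWproblem} with $N$ modes. Then $J_N(r)$ is nonincreasing in $N$, and
\[
\sup_{0<r<1}\ \lim_{N\to\infty}J_N(r)\le\frac{C\,\|\theta_0\|_{L^\infty}}{t_f}.
\]
\end{corollary}

\begin{remark}[On the number of modes]
The growth of $N$ is necessary. With $N$ modes, $\|\nabla v\|_{L^\infty}\le CN^{3/2}\|v\|$. Composition with $(\Phi^u)^{-1}$ therefore has norm at most $\exp(CN^{3/2}L(u))$ on $H^1$. For nonconstant $\theta_0$, duality and the constraint in \eqref{HLWproblem} force
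\[
L(u)\ge C^{-1}N^{-3/2}\log(1/r).
\]
For each fixed $N$, the action $\mathcal E(u)$ thus diverges as $r\to0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

At each time, a cellular velocity is determined by one function of one variable. Nevertheless, when all modes are allowed, these velocities reach every area-preserving map that commutes with the half-turn, at uniformly bounded action. The restriction shows in small displacements, whose length can be of the order of the square root of their size. For mixing, it leaves the action bounded even at zero tolerance.

Our construction takes several successive limits and gives no useful estimate of the number of modes. The joint dependence of $J_N(r)$ on $N$ and $r$ remains open. We also do not know the exact value of the limit in Corollary~\ref{cor}, or whether a sparse family such as $\{b_{2^k}\}$ already gives bounded action.

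\section{Appendix}

We prove Theorem~\ref{thm:main} in three stages. We first show that rearrangements at small scales are cheap, which yields a triangle inequality for $\ell$. We then estimate the cost of exchanging distant particles. Finally, we decompose a general endpoint into such exchanges.

\subsection{Local rearrangements and the triangle inequality}

Let $\mathcal G$ be the group of invertible maps in $\mathcal S$. Composition is continuous in $L^2$ on $\mathcal G$, so
\[
\ell(g\circ h)\le\ell(g)+\ell(h),\qquad g,h\in\mathcal G .
\]
Any smooth, odd, $2$-periodic profile $G$ is the $C^1$ limit of its Fourier sums. Hence the time-$t$ map of \eqref{pq} has cellular length at most $|t|\,\|G\|_{L^2(0,1)}$, and we use such profiles freely.

In this subsection, rectangles and squares refer to the coordinates $(p,q)$, unless stated otherwise. A \emph{block} is an open rectangle $Q=\{p\in I,\ q\in I'\}$ whose closure lies in $\Omega^-\setminus\{q=0\}$, where $\Omega^-=\Omega\cap\{p<1\}$. By \eqref{alphabeta},
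\[
\rho_Q:=\inf I-\sup_{q\in I'}|q|>0 .
\]
Let $\Sigma(p,q)=(p,-q)$, and let $\widehat Q$ be the disjoint union of $Q$, $\Sigma Q$, $RQ$, and $R\Sigma Q$.

For $A\in C_c^\infty(I)$ and $B\in C_c^\infty(I')$, let $V_A$ and $V_B$ be the fields \eqref{pq} whose profiles are the odd $2$-periodic extensions of $A$ and $B$. On $Q$,
\[
V_A=A(p)\,\partial_q,\qquad V_B=B(q)\,\partial_p .
\]
Since $\alpha\le\beta$, the supports of $V_A$ and $V_B$ meet in a compact subset of $\widehat Q$.

The first lemma provides a small shift, localized in a prescribed set, at negligible cost.

\begin{lemma}\label{lem:gate}
Let $Q$ be a block, let $D$ be a finite union of disjoint rectangles with closures in $Q$, and let $\gamma>0$. There is a smooth field $W$, compactly supported in $Q\cup RQ$ and satisfying $W\circ R=-W$, whose $q$-component $W^q$ equals $1_D$ on $Q$ outside a set of area at most $\gamma$. Moreover, there are maps $g_\eta\in\mathcal G$ such that, as $\eta\downarrow0$,
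\begin{equation}\label{gate}
g_\eta=\id\ \text{ outside }\widehat Q,\qquad g_\eta=\id+\eta W+o(\eta)\ \text{ uniformly},\qquad\ell(g_\eta)\to0 .
\end{equation}
The same holds with the $p$-component in place of the $q$-component.
\end{lemma}

\begin{proof}
Call a smooth field $W$ attainable if there are maps satisfying \eqref{gate}. By composing these maps, we see that sums of attainable fields are attainable.

The commutator of the time-$t$ flows of $V_B$ and $V_A$ equals $\id+t^2[V_B,V_A]+O(t^3)$. For small $t$, it is the identity outside any fixed neighborhood of the intersection of the two supports. Its commutator with the time-$t$ flow of a third field $V$ of the form \eqref{pq}, taken in the appropriate order, equals $\id+t^3[V,[V_B,V_A]]+O(t^4)$ and has the same support property. Both maps have cellular length $O(t)$. Taking $t=\eta^{1/2}$ or $t=\eta^{1/3}$ shows that both brackets are attainable.

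On $Q$, the first bracket is
\[
W_{A,B}:=[V_B,V_A]=A'(p)B(q)\,\partial_q-A(p)B'(q)\,\partial_p .
\]
Choose $A_1\in C_c^\infty(I)$ equal to $1$ near the support of $A$. Then $[V_{A_1},W_{A,B}]=W_{A,B'}$ on $Q$. Every field of the form \eqref{pq} satisfies $\Sigma_*V=-V$. Hence $\Sigma$ preserves $W_{A,B'}$ and reverses $[V_{A_1},W_{A,B}]$, so these two fields are opposite on $\Sigma Q$. Their sum is attainable, is supported in $Q\cup RQ$, and has $q$-component $2A'(p)B'(q)$ on $Q$.

Given a rectangle in $D$, choose $A$ and $B$ compactly supported in its sides, with $A'=1$ and $B'=1/2$ except near the endpoints. Summing over the rectangles gives $W$. The symmetry under $R$ is inherited from $V_A$ and $V_B$. For the $p$-component, use $[V_{B_1},W_{A,B}]+W_{A',B}$, where $B_1=1$ near the support of $B$. Its $p$-component on $Q$ is $-2A'(p)B'(q)$.
\end{proof}

We next realize simultaneous swaps of adjacent squares. These are the elementary moves of Shnirelman's discrete flows \cite{Sh85}.

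\begin{lemma}\label{lem:local}
Let $\mathcal C$ be a finite family of disjoint squares of side $\varepsilon$ with closures in a block $Q$. If $h\in\mathcal G$ maps each square of $\mathcal C$ onto itself and fixes the rest of $\Omega^-$, then $\ell(h)\le12\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: simultaneous swaps.} Consider finitely many disjoint dominoes with closures in $Q$. Each consists of a left square of side $\rho<\rho_Q$ and a right square, which is its translate by $\rho$ in the variable $p$. Let $\tau\in\mathcal G$ exchange the two squares of every domino by translation and fix the rest of $\Omega^-$. We claim that $\ell(\tau)\le4\rho$.

Apply Lemma~\ref{lem:gate} to the union $D$ of the right squares, with $\gamma$ small. Let $\chi:\R\to[0,1]$ be smooth and $2$-periodic, with $\chi=1$ on $[\gamma,1-\gamma]$ and $\chi=0$ on $[1,2]$. Let $\zeta\in C_c^\infty(I';[0,1])$ equal $1$ on the $q$-range of the dominoes, and set $B(q)=\zeta(q)\chi(q/\eta)$. Denote by $G$ the profile of $V_B$ and by $\Phi$ its time-$\rho$ map. Put
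\[
T=\Phi^{-1}\circ g_\eta\circ\Phi,\qquad\text{so that}\qquad\ell(T)\le2\rho+o(1).
\]
If $\Phi(x)\notin\widehat Q$, then $T(x)=x$. Since $\rho<\rho_Q$, a trajectory of $V_B$ that meets $\widehat Q$ stays, for a time $\rho$ in either direction, in the region where $V_B=G(q)\partial_p$. Therefore, uniformly on $\Omega$,
\begin{equation}\label{Tformula}
q\circ T=q+\eta\,W^q\circ\Phi+o(\eta),\qquad
p\circ T=p+\rho\,\big[G(q)-G(q\circ T)\big]+O(\eta).
\end{equation}

Call a point of $\Omega^-$ even or odd according to the parity of $\lfloor q/\eta\rfloor$. Discard the points for which $q/\eta$ is within $2\gamma$ of an integer. Discard also those that $\Phi$ sends into the exceptional set of Lemma~\ref{lem:gate} or into its image under $R$. The discarded area is at most $C\gamma$. The set $\Phi^{-1}(D)$ lies in the dominoes, so no point of $\Omega^-$ is sent into $RD$. The remaining points are of two kinds.
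\begin{itemize}
\item Even points of left squares and odd points of right squares have $W^q\circ\Phi=1$. By \eqref{Tformula}, $T$ changes their parity, and $T=\tau+o(1)$ at these points.
\item All others have $W^q\circ\Phi=0$. Since $G'=O(1/\eta)$, the map $T$ keeps their parity, and $T=\id+o(1)$ at these points.
\end{itemize}

Define $T'$ in the same way with $\chi(\cdot+1)$, which interchanges the roles of even and odd. Discard further the points that $T$ sends to points discarded for $T'$, and those within $o(1)$ of the sides of the squares or of the line $p=1$. Each remaining point of a domino changes square under exactly one of the two factors of $T'\circ T$. Hence
\[
\limsup_{\eta\to0}\|T'\circ T-\tau\|^2\le C\gamma,\qquad \ell(T'\circ T)\le4\rho+o(1).
\]
The claim follows by lower semicontinuity. For dominoes in the $q$-direction, the same proof applies with $V_A$ and the $p$-component of $W$.

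\emph{Step 2: sorting.} Divide each square of $\mathcal C$ into $m\times m$ subsquares. By the weak approximation theorem \cite{Halmos}, $h$ is an $L^2$ limit of maps that permute the subsquares of each square by translations, with $m\to\infty$. It suffices to treat such a map.

Every permutation of an $m\times m$ array is a product of three permutations, acting within rows, within columns, and within rows. Every permutation of a row or column is a product of $m$ rounds of disjoint adjacent transpositions (see \cite{ACG}). We perform these $3m$ rounds in all squares of $\mathcal C$ at once. By Step 1, each round costs at most $4\varepsilon/m$.
\end{proof}

Probabilistic notation will be convenient. A \emph{configuration} is a random point that is uniformly distributed in $\Omega$. The probability space is enlarged whenever new random variables are needed. For configurations $X$ and $Z$, set
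\[
d(X,Z)=\ell\big(\tfrac12\law(X,Z)+\tfrac12\law(RX,RZ)\big).
\]
Thus $d(X,Z)=\ell(\nu)$ if $(X,Z)$ has law $\nu\in\mathcal P$. Time reversal gives $d(X,Z)=d(Z,X)$.

For unconstrained generalized flows, the next inequality follows by concatenating paths \cite{AF}. Here the two approximating flows must be matched at small scales, and Lemma~\ref{lem:local} does this.

\begin{lemma}\label{lem:triangle}
For any configurations $X,Y,Z$, we have $d(X,Z)\le d(X,Y)+d(Y,Z)$.
\end{lemma}

\begin{proof}
By applying $R$ to the whole triple with probability $1/2$, we may assume that its law is invariant under $R$. We may also assume that the right-hand side is finite. Choose final maps $\Phi_n$ and $\Psi_n$ of controls whose lengths tend to $d(X,Y)$ and $d(Y,Z)$, with $\nu_{\Phi_n}\to\law(X,Y)$ and $\nu_{\Psi_n}\to\law(Y,Z)$.

Fix $\gamma>0$, and let $\{D_i\}$ be a uniform grid partition of $\Omega$, in the original coordinates, of mesh at most $\gamma$. Choose $M$ disjoint blocks that cover $\Omega^-$ up to area $\gamma$. Then choose disjoint squares $C_j$ of a common side $\varepsilon\le\gamma/M$, with closures in these blocks, that cover $\Omega^-$ up to area $2\gamma$. As $n\to\infty$,
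\[
|\Phi_n(D_i)\cap C_j|\to\PP(X\in D_i,\,Y\in C_j),\qquad
|C_j\cap\Psi_n^{-1}(D_k)|\to\PP(Y\in C_j,\,Z\in D_k).
\]
Borel sets of equal area are isomorphic as measure spaces. Hence there is an area-preserving bijection $\Lambda_n$ of each $C_j$ such that, for all $i$ and $k$,
\begin{equation}\label{match}
\big|\Lambda_n\big(\Phi_n(D_i)\cap C_j\big)\cap\Psi_n^{-1}(D_k)\big|\to\PP(X\in D_i,\,Y\in C_j,\,Z\in D_k).
\end{equation}
Extend $\Lambda_n$ by the identity to $\Omega^-$, and by symmetry to an element of $\mathcal G$. Then \eqref{match} also holds with $RC_j$ in place of $C_j$. Lemma~\ref{lem:local}, applied block by block, gives $\ell(\Lambda_n)\le12\gamma$. The maps $h_n=\Psi_n\circ\Lambda_n\circ\Phi_n$ therefore satisfy
\begin{gather*}
\limsup_n\ell(h_n)\le d(X,Y)+d(Y,Z)+12\gamma,\\
\limsup_n\sum_{i,k}\big|\nu_{h_n}(D_i\times D_k)-\PP(X\in D_i,\,Z\in D_k)\big|\le8\gamma .
\end{gather*}
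Let $\gamma\to0$ along a diagonal sequence and use lower semicontinuity.
\end{proof}

\subsection{Transport along lanes}

Lemma~\ref{lem:local} treats one block at a time, and the number of blocks needed to cover the square is unbounded. We now move fluid in the whole square at once. For an open set $U\subset\Omega$, let
\[
\sigma(U)=\big|\{a\in(0,1):\Gamma_a\cap U\ne\emptyset\}\big|=|\alpha(U)\cup\beta(U)|\le1
\]
be the measure of the set of loops that meet $U$. For a finite measure $\mu$ on $\R^2$, let $\kappa(U,\mu)$ be the image under $(x,w)\mapsto(x,x+w)$ of the restriction of $dx\,d\mu(w)$ to the open set
\[
\{(x,w):\text{the segment }[x,x+w]\text{ lies in }U\}.
\]
For an event $E$, we write $\law_E(X)=\PP(E\cap\{X\in\cdot\,\})$.

We shall use the following elementary \emph{completion} procedure. Suppose that $X$ is a configuration, $Y$ is defined on $E$, and $\law_E(X,Y)\le\nu\in\mathcal P$. Then $Y$ extends to a configuration with $\law(X,Y)=\nu$. Indeed, the measure $\nu-\law_E(X,Y)$ has first marginal $\law_{E^c}(X)$, and we draw $Y$ on $E^c$ from its conditional law given $X$.

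The next lemma prescribes the motion of part of the fluid and says nothing about the rest. Its mechanism is the one that opens channels in cat's-eye flows \cite{CS}: of two crossed shears, the one with the larger stream function prevails. A different subdivision of crossing pipes, with unconstrained velocities, appears in \cite{SZ26}.

\begin{lemma}\label{lem:lanes}
Let $U\subset\Omega$ be open, and let $\mu$ be an even measure on $\R^2$ with bounded support and mass at most $1$. There is $\nu\in\mathcal P$ such that
\[
\nu\ge\kappa(U,\mu),\qquad \ell(\nu)^2\le C\,\sigma(U)\int|w|^2\,d\mu .
\]
\end{lemma}

\begin{proof}
Since $\sigma(U\cup RU)=\sigma(U)$, we may assume that $U=RU$. Let $e=(\frac12,\frac12)$ and $e'=(\frac12,-\frac12)$ be the vectors $\partial_p$ and $\partial_q$.

\emph{Step 1: finitely many speeds in one diagonal direction.} Suppose that $\mu$ has mass less than $1$ and consists of finitely many atoms, of masses $m_s$ at points $se\ne0$. Choose a smooth, odd, $1$-periodic function $\chi$ that vanishes near $0$, equals $s$ on an interval of length $m_s$ for each $s$, and satisfies $\int_0^1\chi^2\le2\sum m_ss^2$.

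Let $M$ and $\lambda\ge2$ be integers, and put $I_j=((j-1)/M,j/M)$ for $1\le j\le M$. Define a smooth profile by
\begin{equation}\label{hierarchy}
G(a)=\chi(M\lambda^ja)\qquad\text{for }a\in I_j,\ \text{ if }I_j\subset\alpha(U)\cup\beta(U),
\end{equation}
and by $G=0$ on the other intervals. Its time-one map $\Phi$ satisfies $\ell(\Phi)^2\le2\sigma(U)\sum m_ss^2$. On $\pm I_j$, the rescaled copies of the chosen interval on which $\chi=s$ will be called $s$-lanes. They have width $m_s\lambda^{-j}/M$.

The primitive $F(a)=\int_0^aG$ is even and $2$-periodic. Since $\chi$ has mean zero,
\[
|F|\le\|\chi\|_{L^\infty}\lambda^{-j}/M\qquad\text{on }\overline{I_j}.
\]
By \eqref{pq}, the quantity $F(q)-F(p)$ is constant along trajectories. Note also that $F(p)=F(\beta)$.

For each $s$, fix a compact set $K_s\subset\{x:[x,x+se]\subset U\}$. The set $\alpha(U)\cup\beta(U)$ is relatively open in $[0,1]$. Together with \eqref{alphabeta}, this allows us to fix $M$ so large that the following holds. If $x\in K_s$ and $\alpha(x)\in I_j$, then \eqref{hierarchy} applies on $I_j$, and $\beta>j/M$ on the whole segment $[x,x+se]$.

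Suppose that such a point $x=(p_0,q_0)$ has $q_0$ in an $s$-lane. As long as $t\le1$ and $q(t)$ remains in this lane, we have $p(t)=p_0+st$. Consequently,
\[
|s|\,|q(t)-q_0|=|F(q(t))-F(q_0)|=|F(p(t))-F(p_0)|\le2\|\chi\|_{L^\infty}\lambda^{-j-1}/M .
\]
The transverse displacement is thus $O(1/\lambda)$ times the width of the lane. Unless $q_0$ is that close to an end of the lane, the particle stays in the lane up to time $1$, and $\Phi(x)=x+se+O(1/\lambda)$.

These sets of initial points are disjoint for different $s$, and their indicator functions converge weakly to $m_s1_{K_s}$ as $\lambda\to\infty$. Every limit point of $\nu_\Phi$ therefore dominates
\[
\sum_sm_s\,(\id,\id+se)_\#(1_{K_s}dx).
\]
Let the sets $K_s$ exhaust their domains and take a further limit point. This gives $\nu$.

For atoms at the points $se'$, use the frequencies $\lambda^{M+1-j}$ in \eqref{hierarchy}. The lanes are then intervals in $p$, with $\beta(x)\in I_j$. The crossing shear is evaluated at $\alpha<(j-1)/M$, where it is again finer by a factor of at least $\lambda$. The rest of the argument is unchanged.

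\emph{Step 2: any measure on a diagonal.} Suppose that $\mu$ is supported on $\R e$ or on $\R e'$, possibly with an atom at $0$. It is the weak limit of measures $\mu_n$ as in Step 1 with uniformly bounded supports. The set in the definition of $\kappa$ is open, so
\[
\liminf_n\int\varphi\,d\kappa(U,\mu_n)\ge\int\varphi\,d\kappa(U,\mu)
\]
for every continuous $\varphi\ge0$. Any limit point of the corresponding measures $\nu_n$ has the required properties.

\emph{Step 3: arbitrary directions.} Write $w=w'+w''$ with $w'\in\R e$ and $w''\in\R e'$. Join $x$ to $x+w$ by the staircase with $2n$ steps that are alternately $w'/n$ and $w''/n$. Let $\mu_k$ be the image of $\mu$ under the map that sends $w$ to its $k$th step. Let $\nu_k\ge\kappa(U,\mu_k)$ be given by Step 2.

Since $\mu$ has mass at most $1$, there are a configuration $X_0$, an event $E$, and a random vector $V$ on $E$ such that $\law_E(X_0,V)$ is the restriction of $dx\,d\mu$ to the pairs whose staircase lies in $U$. On $E$, let $X_k$ be the $k$th vertex of the staircase of $(X_0,V)$. Translation invariance of area gives
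\[
\law_E(X_{k-1},X_k)\le\kappa(U,\mu_k)\le\nu_k .
\]
By successive completion, we extend the $X_k$ to configurations with $\law(X_{k-1},X_k)=\nu_k$. Lemma~\ref{lem:triangle} yields
\[
d(X_0,X_{2n})\le\sum_{k=1}^{2n}\ell(\nu_k)\le2n\cdot\frac Cn\Big(\sigma(U)\int|w|^2\,d\mu\Big)^{1/2}.
\]
The measure $\law_E(X_0,X_{2n})$ is invariant under $R$, because $U=RU$ and $\mu$ is even. It is therefore dominated by the symmetrized law of $(X_0,X_{2n})$. If $[x,x+w]\subset U$, then the staircase lies in $U$ for all large $n$. By Fatou's lemma, any limit point of the symmetrized laws dominates $\kappa(U,\mu)$.
\end{proof}

The uncontrolled motion can be undone. We bring the selected particles to meeting points, exchange them there, and run the flow backward.

\begin{lemma}\label{lem:exchange}
Let $X$ and $Z$ be configurations that coincide outside an event $E$. Let $U\subset\Omega$ be open, and let $\mu$ be a measure of mass $m$ with bounded support. Suppose that a random point $Y$, defined on $E$, satisfies
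\[
\law_E(X,Y)=\law_E(Z,Y),\qquad[X,Y]\subset U\text{ on }E,\qquad\law_E(X,Y-X)\le dx\,d\mu .
\]
Then
\[
d(X,Z)^2\le C\,(1+m)\,\sigma(U)\int|w|^2\,d\mu .
\]
\end{lemma}

\begin{proof}
First let $m\le1/2$. Apply Lemma~\ref{lem:lanes} to the sum of $\mu$ and its image under $w\mapsto-w$. This gives $\nu\ge\law_E(X,Y)$, and we complete $Y$ so that $\law(X,Y)=\nu$. By the hypotheses, $\law(Z,Y)=\nu$ as well. Hence $d(X,Z)\le2\ell(\nu)$ by Lemma~\ref{lem:triangle}.

In general, let $k=\lceil2m\rceil$, and split $E$ into $E_1,\dots,E_k$ by an independent uniform label. Let $Z_i$ equal $Z$ on $E_1\cup\dots\cup E_i$ and $X$ elsewhere. Each $Z_i$ is a configuration, since $\law_{E_j}(X)=\law_{E_j}(Z)$ for every $j$. The first case applies to $(Z_{i-1},Z_i)$ with the measure $\mu/k$. Summing over $i$ gives
\[
d(X,Z)\le Ck\Big(\frac{\sigma(U)}k\int|w|^2\,d\mu\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of the square-root law}\label{app:routing}

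We return to the original coordinates. Divide $\Omega$ into $n^2$ cells $\Omega_i$ of side $\delta=1/n$, with centers $c_i$, where $i\in\{1,\dots,n\}^2$. For indices, $|i-j|$ denotes the $\ell^1$ distance. If two configurations always lie in the same cell, then
\begin{equation}\label{samecell}
d(X,Z)\le C\delta .
\end{equation}
To see this, apply Lemma~\ref{lem:exchange} with $U=\Omega$, with $Y$ drawn uniformly and afresh from the common cell, and with $d\mu=\delta^{-2}1_{[-\delta,\delta]^2}\,dw$. Routing through a random intermediate point is an idea of Valiant and Brebner \cite{VB}. For $n=1$, the bound \eqref{samecell} already shows that $\ell$ is bounded on $\mathcal P$.

A \emph{circulation} is a family $K=(K_{ij})_{i\ne j}$ of nonnegative numbers with $\sum_jK_{ij}=\sum_jK_{ji}$ for every $i$. Its \emph{load} is $\max_i\sum_jK_{ij}$. If the load is at most $1$, there are uniformly distributed indices $\mathsf I,\mathsf J$ with $\PP(\mathsf I=i,\mathsf J=j)=\delta^2K_{ij}$ for $i\ne j$. We then say that $(\mathsf I,\mathsf J)$ has circulation $K$, and we define
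\[
\D(K)=d(c_{\mathsf I}+\xi,\ c_{\mathsf J}+\xi),
\]
where $\xi$ is independent and uniform on $(-\delta/2,\delta/2)^2$. Transposition does not change $\D$.

If $(\mathsf I,\mathsf M)$, $(\mathsf M,\mathsf J)$, and $(\mathsf I,\mathsf J)$ have circulations $K'$, $K''$, and $K$, then Lemma~\ref{lem:triangle} gives
\begin{equation}\label{triple}
\D(K)\le\D(K')+\D(K'').
\end{equation}
We describe such a triple by listing the \emph{weights} $\delta^{-2}\PP((\mathsf I,\mathsf M,\mathsf J)=\cdot\,)$ of its nonconstant values. For example, weights $K'_{ij}$ on $(i,j,j)$ and $K''_{ij}$ on $(i,i,j)$ show that
\begin{equation}\label{subadd}
\D(K'+K'')\le\D(K')+\D(K'')
\end{equation}
for any two circulations whose sum has load at most $1$.

Let $S$ be a symmetric circulation of load at most $1$, and set
\[
\Lambda(S)=\sum_{w\in\mathbb Z^2\setminus\{0\}}|w|^2\max_iS_{i,i+w}.
\]
Suppose that an open set $U\subset\Omega$ contains the convex hull of the open cells $\Omega_i$ and $\Omega_j$ whenever $S_{ij}>0$. Apply Lemma~\ref{lem:exchange} with the midpoint as meeting point, and with atoms of mass $\max_iS_{i,i+w}$ at $\delta w/2$. This gives
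\begin{equation}\label{swap}
\D(S)^2\le C\delta^2\,\sigma(U)\,\Lambda(S)\big(1+\Lambda(S)\big).
\end{equation}

The next lemma treats circulations between neighboring cells. It produces a current along the boundary of a region from small rotations that cancel in the interior, as in the edge currents of periodically driven lattices \cite{RLBL}.

\begin{lemma}\label{lem:neighbor}
Let $f$ be a circulation of load at most $1$, supported on pairs with $|i-j|=1$, and suppose that $\sum f_{ij}^2\le1$. Then $\D(f)\le C\delta$.
\end{lemma}

\begin{proof}
For neighbors $i$ and $j$, let $z^l_{ij}$ and $z^r_{ij}$ be the endpoints of their common side that lie to the left and to the right as one passes from $i$ to $j$. For a function $\phi$ on the corners of the cells that vanishes on $\partial\Omega$, define the circulation
\[
f[\phi]_{ij}=\big(\phi(z^l_{ij})-\phi(z^r_{ij})\big)_+ .
\]

First suppose that $0\le\phi\le1/4$. Let $U_\phi\subset\Omega$ be the union of the squares $z+(-\delta,\delta)^2$ over the corners $z$ with $\phi(z)>0$. We claim that
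\begin{equation}\label{level}
\D(f[\phi])\le C\delta\,\sigma(U_\phi)^{1/2}.
\end{equation}
The circulation $\hat f_{ij}=\phi(z^l_{ij})$ has load at most $1$. It rotates a fraction $\phi(z)$ of the four cells around each corner $z$. On the event $E=\{\mathsf I\ne\mathsf J\}$, put $\mathsf z=z^l_{\mathsf I\mathsf J}$ and use the meeting point $Y=\mathsf z+\xi$. Both $\law_E(\mathsf I,\mathsf z)$ and $\law_E(\mathsf J,\mathsf z)$ give mass $\delta^2\phi(z)$ to each pair consisting of a cell and one of its corners $z$. Lemma~\ref{lem:exchange} therefore applies, with four atoms of mass $1/4$ at $(\pm\delta/2,\pm\delta/2)$, and gives $\D(\hat f)\le C\delta\,\sigma(U_\phi)^{1/2}$.

The difference $S=\hat f-f[\phi]$ has entries $\min(\phi(z^l_{ij}),\phi(z^r_{ij}))$. It is symmetric, so it obeys the same bound by \eqref{swap}. The triple with weights $f[\phi]_{ij}$ on $(i,j,j)$ and $S_{ij}$ on $(i,j,i)$ gives $\D(f[\phi])\le\D(\hat f)+\D(S)$. This proves \eqref{level}.

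Now consider $f$. The net flux $f_{ij}-f_{ji}$ has zero divergence and does not cross $\partial\Omega$. Hence there is a stream function $\psi$ on the corners, vanishing on $\partial\Omega$, such that
\[
f_{ij}-f_{ji}=\psi(z^l_{ij})-\psi(z^r_{ij}).
\]
The circulation $f-f[\psi]$ has the symmetric entries $\min(f_{ij},f_{ji})$, so it costs at most $C\delta$ by \eqref{swap}. For $k\ge0$, set
\[
\phi_k^\pm=\min\big((\pm\psi-k/4)_+,\,1/4\big).
\]
The functions $\phi_k^+$ and $-\phi_k^-$ are nondecreasing functions of $\psi$, and their sum over $k$ is $\psi$. Thus $f[\psi]$ is the sum of the circulations $f[\phi_k^+]$ and of the transposes of the $f[\phi_k^-]$. By \eqref{subadd} and \eqref{level},
\begin{equation}\label{sumlevels}
\D(f)\le C\delta\Big(1+\sum_{k\ge0}\sum_\pm\sigma(U_{\phi_k^\pm})^{1/2}\Big).
\end{equation}

It remains to show that few loops meet the high levels of $\psi$. Extend $\psi$ bilinearly to each cell. Then $\psi\in H_0^1(\Omega)$ and $\|\nabla\psi\|^2\le C\sum f_{ij}^2\le C$. The values of $\psi$ at adjacent corners differ by at most $1$, so $|\psi|\ge k/4-2$ on $U_{\phi_k^\pm}$. Each side of $\Gamma_a$ has its ends on $\partial\Omega$, where $\psi=0$. Therefore $\max_{\Gamma_a}|\psi|^3\le3\int_{\Gamma_a}\psi^2|\nabla\psi|\,ds$. Integrating in $a$ and using the Sobolev inequality, we obtain
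\[
\int_0^1\max_{\Gamma_a}|\psi|^3\,da\le C\int_\Omega\psi^2|\nabla\psi|\,dx\le C\|\psi\|_{L^4}^2\|\nabla\psi\|\le C .
\]
It follows that $\sigma(U_{\phi_k^\pm})\le C(1+k)^{-3}$. The sum in \eqref{sumlevels} is thus bounded by an absolute constant.
\end{proof}

Long jumps are reduced to steps between neighbors by bisection. Let $P_{ij}$ be the lattice path from $i$ to $j$ that runs first horizontally and then vertically. For a circulation $K$, let $f^K$ be the circulation between neighbors whose value on a directed edge is the sum of $K_{ij}$ over the paths $P_{ij}$ that use this edge. The load of $K$ is at most that of $f^K$.

\begin{lemma}\label{lem:bisect}
If $f^K$ has load at most $1$ and $\sum_{|i-j|\ge3}K_{ij}|i-j|^2\le1$, then $\D(K)\le\D(f^K)+C\delta$.
\end{lemma}

\begin{proof}
For $|i-j|\ge2$, let $m=m(i,j)$ be the vertex of $P_{ij}$ at distance $\lfloor|i-j|/2\rfloor$ from $i$. Starting from $K^0=K$, define $K^{t+1}$ by removing each entry $K^t_{ij}$ with $|i-j|\ge2$ and adding it to the entries $(i,m)$ and $(m,j)$. This does not change $f^K$. Hence every $K^t$ has load at most $1$, and $K^t=f^K$ for large $t$.

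Consider the triple with weight $K^t_{ij}$ on each of $(i,m,j)$ and $(m,i,m)$ when $|i-j|\ge2$, and with weight $K^t_{ij}$ on $(i,i,j)$ when $|i-j|=1$. Weights of coinciding values are added. The total weight with a given first index is the corresponding row sum of $K^{t+1}$, which is at most $1$. So the triple exists. The pair $(\mathsf I,\mathsf J)$ has circulation $K^t$, the pair $(\mathsf M,\mathsf J)$ has circulation $K^{t+1}$, and $(\mathsf I,\mathsf M)$ has a symmetric circulation $S^t$. By \eqref{triple},
\[
\D(K^t)\le\D(K^{t+1})+\D(S^t).
\]

For $t\ge1$, put $T_t=\sum_{|i-j|\ge2}K^t_{ij}|i-j|^2$. Every integer $l\ge2$ satisfies $\lfloor l/2\rfloor^2+\lceil l/2\rceil^2\le\frac59l^2$, and jumps of length $2$ split into unit steps. Hence $T_t\le(5/9)^t$, and $\Lambda(S^t)\le2T_t$ for $t\ge1$. For $t=0$, the four unit vectors contribute at most $4$ to $\Lambda(S^0)$. All other contributions come from jumps of length at least $3$, so $\Lambda(S^0)\le6$. By \eqref{swap} with $U=\Omega$, we get $\D(S^t)\le C\delta(5/9)^{t/2}$ for all $t\ge0$. Summing over $t$ proves the lemma.
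\end{proof}

It remains to choose the grid and to round the endpoints to it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(X,Z)$ have law $\nu$, and put $\varepsilon^2=\EE|X-Z|^2$. The case $\varepsilon=0$ is trivial, and the case $\varepsilon>1$ follows from \eqref{samecell} with $n=1$. Otherwise, take $n=\lfloor\varepsilon^{-1/2}\rfloor$, so that
\[
\EE|X-Z|^2\le\delta^4,\qquad\delta\le2\sqrt\varepsilon .
\]
We must show that $d(X,Z)\le C\delta$.

Let $\xi'$ be independent and uniform on $(-\delta/2,\delta/2)^2$. Obtain $X^*$ and $Z^*$ from $X+\xi'$ and $Z+\xi'$ by reflecting back into $\Omega$ across its sides. The pair $(X,X^*)$ has a symmetric density, bounded by $4\delta^{-2}$ and supported where $|X-X^*|_\infty\le\delta/2$. In particular, $X^*$ is a configuration. Lemma~\ref{lem:exchange}, with the midpoint as meeting point, gives $d(X,X^*)\le C\delta$. The same holds for $Z$ and $Z^*$.

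Let $\mathsf I$ and $\mathsf J$ be the indices of the cells containing $X^*$ and $Z^*$, and let $K$ be their circulation. By \eqref{samecell} and Lemma~\ref{lem:triangle},
\begin{equation}\label{reduce}
d(X,Z)\le\D(K)+C\delta .
\end{equation}

We need two estimates for $K$. If $|\mathsf I-\mathsf J|\ge3$, then the two cells do not touch. Since reflection into $\Omega$ does not increase distances, we then have $\delta|\mathsf I-\mathsf J|\le C|X^*-Z^*|\le C|X-Z|$. Hence
\begin{equation}\label{far}
\sum_{|i-j|\ge3}K_{ij}|i-j|^2\le C\delta^{-4}\,\EE|X-Z|^2\le C .
\end{equation}
Next, $\mathsf I\ne\mathsf J$ is possible only if a grid line separates $X+\xi'$ from $Z+\xi'$. Given $(X,Z)$, this has probability at most $C|X-Z|/\delta$. Moreover, $\mathsf I=i$ forces $X$ to lie in the square $\widetilde\Omega_i$ of side $2\delta$ centered at $c_i$. The row sums $k_i=\sum_jK_{ij}$ therefore satisfy
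\[
k_i\le C\delta^{-3}\,\EE\big[|X-Z|\,1_{\widetilde\Omega_i}(X)\big].
\]
By the Cauchy--Schwarz inequality and the bounded overlap of the squares $\widetilde\Omega_i$,
\begin{equation}\label{near}
\sum_ik_i^2\le C\delta^{-4}\,\EE|X-Z|^2\le C .
\end{equation}

A path of length at most $2$ stays near its starting point, and the indicator of the edges of $P_{ij}$ has $\ell^2$-norm $|i-j|^{1/2}$. Thus \eqref{far} and \eqref{near} imply
\[
\|f^K\|_{\ell^2}\le C\Big(\sum_ik_i^2\Big)^{1/2}+\sum_{|i-j|\ge3}K_{ij}|i-j|^{1/2}\le C .
\]
The load of $f^K$ is at most $2\|f^K\|_{\ell^2}$. Consequently, there is an absolute integer $m_0$ such that $K/m_0$ satisfies the hypotheses of Lemma~\ref{lem:bisect} and $f^K/m_0$ satisfies those of Lemma~\ref{lem:neighbor}. By \eqref{subadd},
\[
\D(K)\le m_0\,\D(K/m_0)\le m_0\big(\D(f^K/m_0)+C\delta\big)\le C\delta .
\]
Together with \eqref{reduce}, this proves \eqref{main}.
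\end{proof}

\end{document}
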